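\documentclass[reqno]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\w}{\omega}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Nonlinear sampling with a single channel]{Nonlinear Sampling of Shift-Invariant Spaces with a Single Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

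\begin{abstract}
A linear sampling operator that commutes with integer translations and is stable on a union of shift-invariant spaces needs at least as many channels as the length of the closed sum of any two of them. In this article we show that no bound of this kind holds once additivity is dropped. There is a bijection from $L^2(\R^n)$ onto $\ell^2(\Z^n)$ that commutes with integer translations and with multiplication by complex scalars, and whose stability constants are as close to one as we wish. More generally, two shift-invariant spaces are related by such a bijection if and only if their spectra have the same essential closure. On the line we also construct a one-channel operator that is stable on $L^2(\R)$ and causal, though we do not require it to be homogeneous or onto. For Lipschitz operators with fading memory a lower bound survives, given by the mean dimension of each subspace in the union.
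\end{abstract}

\maketitle

\section{Introduction}

In the sampling theory of Lu and Do \cite{DL08}, a signal is known to lie in one of several subspaces, but it is not known in which one. One of the purposes of the theory is to say how many measurements are needed to recover such a signal.

To describe the question, let $\chi$ be a union of finitely generated shift-invariant spaces (FSISs) $S_\gamma$ of $L^2(\R^n)$. A sampling operator $A$ with $m$ channels assigns to a signal $m$ square summable sequences indexed by $\Z^n$, in such a way that an integer translation of the signal produces the same translation of the samples. It is stable if $\|Af-Ag\|$ is comparable to $\|f-g\|$ for $f,g\in\chi$. Extending a result of Lu and Do, Anastasio and Cabrelli \cite{AC09} proved that a stable \emph{linear} operator must satisfy
\begin{equation}\label{bound}
m\ \geq\ \sup_{\gamma,\theta}\ \len\big(\overline{S_\gamma+S_\theta}\big),
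\end{equation}
where $\len$ denotes the smallest number of generators.

Eldar \cite{Eld09} designed linear sampling schemes for sparse unions of shift-invariant spaces (SISs), and Blumensath \cite{Blu09} studied the reconstruction from stable linear samples on general unions. Sarkar, Kalra and Shukla \cite{SKS22} carried the injectivity conditions of \cite{AC09} to multiplication invariant spaces. Behind \eqref{bound} lies the fact that linear isomorphisms commuting with translations preserve the dimension function. Bownik \cite{Bow00} showed that this function classifies SISs up to such isomorphisms. Particular nonlinear devices have also been studied, see for example \cite{DEM08,RS26}. Stable nonlinear maps that are invariant under translations, instead of commuting with them, are considered in \cite{CIM23,DR26}.

Neither the model $\chi$ nor the definition of stability is linear. So it is natural to ask how much of \eqref{bound} remains true for nonlinear operators. In finite dimensions the invariance of domain forbids any continuous one-to-one map from lowering the dimension. One could expect, in the same way, that a SIS with an orthonormal basis of translates of $r$ functions always needs $r$ channels.

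In this article we show that this is false. A single channel samples all of $L^2(\R^n)$, and therefore all unions at once, with stability constants arbitrarily close to one. The operator is onto $\ell^2(\Z^n)$ and satisfies $A(\lambda f)=\lambda Af$ for every $\lambda\in\C$, so only additivity is given up. This follows from our main result, Theorem \ref{main}, which is a nonlinear counterpart of Bownik's classification. For stable homogeneous maps that commute with integer translations, all that remains of the dimension function is its closed support, and this set is a complete invariant. In particular, the bilateral shifts of multiplicities one and two are bi-Lipschitz conjugate. We have not found even this special case in the literature.

We then ask which restrictions bring a lower bound back. Causality does not, as we show on the line by an explicit construction. Fading memory does: a Lipschitz operator with fading memory needs at least $\int\dim_{S_\gamma}$ channels for each $\gamma$. An example shows that the sums in \eqref{bound} cannot be recovered even in that class. Thus our one-channel operators necessarily have long memory. They mark the limits of \eqref{bound} and are not proposed as practical devices.

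The proofs borrow several known ideas. The plan of showing that a space absorbs any other space with smaller spectrum comes from the Weyl--von Neumann theorems of Berg \cite{Ber71} and Voiculescu \cite{Voi76}. There the map is unitary and intertwines approximately, while here it intertwines exactly and is approximately isometric. A rotation whose angle varies slowly with the logarithm of the radius is almost an isometry, as in the work of John \cite{Joh61}. Functions of the logarithm of the normalized coordinates of a vector were used by Kalton and Peck \cite{KP79}. The passage to the limit is a back-and-forth argument. The lower bound for fading memory combines the eigenvalue count of Landau \cite{Lan67} with the use of the Borsuk--Ulam theorem in \cite{DHM89}.

The article is organized as follows. Section \ref{prelim} collects the facts about SISs that we use. In Section \ref{operator} we define nonlinear sampling operators and obtain a necessary condition for stability. Section \ref{classif} contains the classification and its consequences. The causal operator is constructed in Section \ref{causal}. Finally, in Section \ref{memory} we study operators with fading memory.

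\section{Preliminaries}\label{prelim}

We refer to \cite{BDVR94,Bow00} for the facts recalled before Definition \ref{closedspec}.

For $k\in\Z^n$ let $t_kf=f(\cdot-k)$. A SIS is a closed subspace of $L^2(\R^n)$ that is invariant under every $t_k$. For $\Phi\subseteq L^2(\R^n)$ we write $E(\Phi)=\{t_k\phi:k\in\Z^n,\ \phi\in\Phi\}$, and $S(\Phi)$ for its closed span. We identify $\T^n=\R^n/\Z^n$ with $[0,1)^n$.

A family $\{x_j\}$ is a \emph{Bessel sequence} with constant $\beta$ if $\sum_j|\langle f,x_j\rangle|^2\leq\beta\|f\|^2$ for all $f$. Equivalently, $\|\sum_jc_jx_j\|^2\leq\beta\sum_j|c_j|^2$ for all $c\in\ell^2$. A family in $S$ is a \emph{Parseval frame} for $S$ if $f=\sum_j\langle f,x_j\rangle x_j$ for all $f\in S$. It is then a Bessel sequence with constant $1$.

The map $\tau f(\w)=\{\hat f(\w+k)\}_{k\in\Z^n}$ is unitary from $L^2(\R^n)$ onto $L^2(\T^n,\ell^2(\Z^n))$. The function $[f,g](\w)=\langle\tau f(\w),\tau g(\w)\rangle$ is integrable, and
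\begin{equation}\label{bracket}
\langle t_kf,g\rangle=\int_{\T^n}e^{-2\pi ik\cdot\w}\,[f,g](\w)\,d\w .
\end{equation}
Every SIS $S$ has a measurable range function $J_S$, such that $f\in S$ if and only if $\tau f(\w)\in J_S(\w)$ for a.e.\ $\w$. Its \emph{dimension function} is $\dim_S(\w)=\dim J_S(\w)$, and its \emph{spectrum} is $\sigma(S)=\{\w:\dim_S(\w)>0\}$.

\begin{proposition}\label{facts}
Let $S$ be a SIS.
\begin{enumerate}
\item[i)] There is $\phi_S\in S$ with $[\phi_S,\phi_S]=\one_{\sigma(S)}$.
\item[ii)] If $S$ is generated by $d<\infty$ functions, there is a family $\Phi$ of $d$ functions such that $E(\Phi)$ is a Parseval frame for $S$. For such a family, $\sum_{\phi\in\Phi}\|\phi\|^2=\int_{\T^n}\dim_S$.
\end{enumerate}
\end{proposition}

A fixed unitary operator from $\ell^2(\Z^n)\oplus\ell^2(\Z^n)$ onto $\ell^2(\Z^n)$, applied to the fibers, identifies $L^2(\R^n)\oplus L^2(\R^n)$ with $L^2(\R^n)$ and respects translations. In this way we regard the external direct sum $U\oplus V$ of two SISs as a SIS, with dimension function $\dim_U+\dim_V$.

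\begin{definition}\label{closedspec}
The \emph{closed spectrum} $\Sigma(S)$ of a SIS $S$ is the set of points of $\T^n$ all of whose neighborhoods meet $\sigma(S)$ in a set of positive measure.
\end{definition}

This set is closed and contains almost every point of $\sigma(S)$. It has the usual description by approximate eigenvectors.

\begin{proposition}\label{approxeig}
A point $\w_0$ belongs to $\Sigma(S)$ if and only if there are unit vectors $f_j\in S$ with $\|t_kf_j-e^{-2\pi ik\cdot\w_0}f_j\|\to0$ for every $k\in\Z^n$.
\end{proposition}

\begin{proof}
We have
$$\|t_kf-e^{-2\pi ik\cdot\w_0}f\|^2=\int_{\T^n}|e^{-2\pi ik\cdot\w}-e^{-2\pi ik\cdot\w_0}|^2\,[f,f](\w)\,d\w.$$
If $\w_0\in\Sigma(S)$, restrict $\tau\phi_S$ to the ball of radius $1/j$ about $\w_0$ and normalize. If $\w_0\notin\Sigma(S)$, the sum of these integrals over the $n$ coordinate vectors $k$ is at least $c\|f\|^2$ for all $f\in S$, with $c>0$.
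\end{proof}

\section{The sampling operator}\label{operator}

Let $I$ be a nonempty set, finite or countable. Translations act on $\ell^2(\Z^n\times I)$ by $(t_lc)(k,i)=c(k-l,i)$. Choosing $\#I$ orthonormal functions supported in $[0,1)^n$, we identify this space with a SIS whose dimension function is constantly $\#I$. From now on, maps are not assumed to be linear.

\begin{definition}
Let $F:U\to V$ be a map between SISs. It is \emph{shift-preserving} if $F(t_kf)=t_kF(f)$ for all $f\in U$ and $k\in\Z^n$. It is \emph{homogeneous} if $F(\lambda f)=\lambda F(f)$ for all $f\in U$ and $\lambda\in\C$. It is \emph{stable} on a set $\chi\subseteq U$ if there are constants $0<\alpha\leq\beta<\infty$ with
$$\alpha\|f-g\|^2\leq\|Ff-Fg\|^2\leq\beta\|f-g\|^2\quad\forall\,f,g\in\chi .$$
When $\chi$ is not mentioned, it is $U$. We say that $F$ is \emph{$\e$-stable} if it is stable with $\alpha=e^{-2\e}$ and $\beta=e^{2\e}$.
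\end{definition}

The parameters $\e$ add under composition, and the inverse of an $\e$-stable bijection is $\e$-stable. A shift-preserving map sends $0$ to $0$, since no other vector is fixed by all translations.

\begin{definition}
A \emph{sampling operator} on a SIS $U$ is a shift-preserving map $A:U\to\ell^2(\Z^n\times I)$. Its number of \emph{channels} is $\#I$.
\end{definition}

The bounded linear sampling operators on $L^2(\R^n)$ are exactly those of \cite{AC09}, that is, $Af=\{\langle f,t_k\psi_i\rangle\}_{k,i}$ with $E(\{\psi_i\})$ a Bessel sequence. The bound \eqref{bound} for them is \cite[Proposition 5.19]{AC09}. For nonlinear maps we have the following restriction.

\begin{proposition}\label{necessary}
If there is a stable, homogeneous, shift-preserving map $F:U\to V$, then $\Sigma(U)\subseteq\Sigma(V)$.
\end{proposition}

\begin{proof}
Let $\w_0\in\Sigma(U)$ and take $f_j$ as in Proposition \ref{approxeig}. Then $\|Ff_j\|^2\geq\alpha$, and
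$$\|t_kFf_j-e^{-2\pi ik\cdot\w_0}Ff_j\|=\|F(t_kf_j)-F(e^{-2\pi ik\cdot\w_0}f_j)\|\to0.$$
The same proposition, applied to $Ff_j/\|Ff_j\|$, gives $\w_0\in\Sigma(V)$.
\end{proof}

\section{Necessary and sufficient conditions for the stable equivalence of two SISs}\label{classif}

In this section we show that Proposition \ref{necessary} is the only restriction. We state the theorem and derive its consequences first. The proof comes after four lemmas, at the end of the section.

\subsection{The main theorem and its consequences}

\begin{theorem}\label{main}
Let $U$ and $V$ be SISs of $L^2(\R^n)$, not necessarily finitely generated. The following are equivalent:
\begin{enumerate}
\item[i)] $\Sigma(U)\subseteq\Sigma(V)$.
\item[ii)] There is a stable, homogeneous, shift-preserving map $U\to V$.
\item[iii)] For every $\e>0$ there is an $\e$-stable, homogeneous, shift-preserving map $U\to V$.
\end{enumerate}
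The statements remain equivalent if we ask for equality in {\rm i)} and for bijections in {\rm ii)} and {\rm iii)}.
\end{theorem}

Both $L^2(\R^n)$ and $\ell^2(\Z^n\times I)$ have closed spectrum $\T^n$. This gives the next two corollaries.

\begin{corollary}\label{onechannel}
For every $\e>0$ there is a homogeneous, $\e$-stable sampling operator $A$ from $L^2(\R^n)$ onto $\ell^2(\Z^n)$. In particular, $A$ has one channel and is stable on every union of SISs.
\end{corollary}

The reconstruction map $A^{-1}$ is also shift-preserving. It is defined for all noisy data, and $\|A^{-1}(Af+c)-f\|\leq e^{\e}\|c\|$ for every $c\in\ell^2(\Z^n)$.

\begin{corollary}\label{riesz}
Let $I$ be nonempty and at most countable. A SIS $S$ admits a stable homogeneous sampling operator onto $\ell^2(\Z^n\times I)$ if and only if $\Sigma(S)=\T^n$.
\end{corollary}

For a linear operator, this property means that $S$ has a Riesz basis of translates of $\#I$ functions, which forces $\dim_S=\#I$ a.e.\ (see \cite[Theorem 5.8]{AC09}). In contrast, Corollary \ref{riesz} applies to the space of functions band-limited to an open dense subset of $[0,1)^n$, however small its measure.

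Without homogeneity, maps with constants close to one can do only one more thing, which is to reflect frequencies. Put $\Sigma^{\pm}(S)=\Sigma(S)\cup(-\Sigma(S))$.

\begin{corollary}\label{real}
Let $U$ and $V$ be SISs. There are $\e$-stable shift-preserving maps $U\to V$ for all $\e>0$ if and only if $\Sigma^\pm(U)\subseteq\Sigma^\pm(V)$. There are such bijections for all $\e>0$ if and only if $\Sigma^\pm(U)=\Sigma^\pm(V)$.
\end{corollary}

\begin{proof}
Let $H=\{\w\in\T^n:0<\w_1<\frac12\}$. Given a SIS $S$, write $S=S_+\oplus S_-$, where the fibers of the functions in $S_\pm$ vanish outside $\pm H$. Let $S^\sharp$ be the external direct sum of $S_+$ and the space of complex conjugates of the functions in $S_-$. The map $f_++f_-\mapsto(f_+,\overline{f_-})$ is a shift-preserving isometry of $S$ onto $S^\sharp$. We have $\sigma(S^\sharp)=(\sigma(S)\cup(-\sigma(S)))\cap H$. As $H$ is open, $\Sigma(S^\sharp)$ is the closure of $\Sigma^\pm(S)\cap H$. The sufficiency of both conditions follows from Theorem \ref{main} for $U^\sharp$ and $V^\sharp$.

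Conversely, let $F_j:U\to V$ be shift-preserving and $\frac1j$-stable. Let $\w_0\in\Sigma(U)$, take $f_j$ as in Proposition \ref{approxeig}, and set $g_j=F_jf_j$. Then $\|g_j\|\to1$ and $\|t_kg_j-g_j\|\to|e^{-2\pi ik\cdot\w_0}-1|$. Hence $\re\langle t_kg_j,g_j\rangle\to\cos(2\pi k\cdot\w_0)$ for every $k$. By \eqref{bracket}, the positive measures
$$\tfrac12\big([g_j,g_j](\w)+[g_j,g_j](-\w)\big)\,d\w$$
converge weakly to $\frac12(\delta_{\w_0}+\delta_{-\w_0})$. They are supported in the closed set $\Sigma^\pm(V)$, so $\pm\w_0\in\Sigma^\pm(V)$. For bijections, apply this also to the inverses.
\end{proof}

\begin{remark}
One cannot take $\e=0$ in Theorem \ref{main}. An isometry between Hilbert spaces that fixes $0$ is real linear. If it is homogeneous and shift-preserving, it is then complex linear and $\dim_U\leq\dim_V$ a.e.
\end{remark}

\begin{remark}
By the spectral theorem, a unitary operator on a separable Hilbert space with absolutely continuous spectral measure is unitarily equivalent to $t_1$ on some SIS $S\subseteq L^2(\R)$. Its spectrum is $\{e^{-2\pi i\w}:\w\in\Sigma(S)\}$. So two such operators are conjugate by a homogeneous bi-Lipschitz bijection if and only if they have the same spectrum. The multiplicities and the measure classes play no role.
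\end{remark}

\subsection{Proof of the main theorem}

We will push a SIS into a smaller one with the same closed spectrum, one vector at a time. The first lemma finds in the smaller space a function whose translates imitate those of a given generator. It is important that the estimates are uniform in $k$.

\begin{lemma}\label{imitate}
Let $V$ be a SIS and let $\phi\neq0$ satisfy $\Sigma(S(\phi))\subseteq\Sigma(V)$. Given a finite set $B\subseteq L^2(\R^n)$ and $\delta>0$, there is $\psi\in V$ such that
$$|\langle t_k\psi,\psi\rangle-\langle t_k\phi,\phi\rangle|\leq\delta\quad\text{and}\quad|\langle t_k\psi,b\rangle|\leq\delta\qquad\forall\,k\in\Z^n,\ b\in B.$$
\end{lemma}

\begin{proof}
Let $\mathcal W$ be the nonempty convex set of functions $w\geq0$ on $\T^n$ that vanish outside $\sigma(V)$ and have integral $\|\phi\|^2$. We claim that $\{\langle t_k\phi,\phi\rangle\}_k$, which belongs to $c_0(\Z^n)$ by \eqref{bracket}, is in the norm closure of the set of Fourier coefficient sequences of the functions in $\mathcal W$. If not, the Hahn--Banach theorem gives $a\in\ell^1(\Z^n)$ such that the continuous function $P(\w)=\re\sum_ka_ke^{-2\pi ik\cdot\w}$ satisfies
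$$\sup_{w\in\mathcal W}\int Pw<\int P\,[\phi,\phi].$$
The left side equals $\|\phi\|^2\max_{\Sigma(V)}P$. The right side is at most this number, since $[\phi,\phi]$ vanishes a.e.\ outside $\Sigma(V)$. This proves the claim.

Choose $w\in\mathcal W$ with $|\hat w(k)-\langle t_k\phi,\phi\rangle|\leq\delta$ for all $k$. For $L>0$ let $m_L(\w)=e^{2\pi iL\w_1^2}$ on $[0,1)^n$, and define $g,\psi_L\in V$ by
$$\tau g=\sqrt w\,\tau\phi_V,\qquad\tau\psi_L=m_L\,\tau g.$$
Then $[\psi_L,\psi_L]=w$, so the first inequality holds for every $L$.

Completing the square and using the boundedness of the Fresnel integrals, we get $\sup_k|\widehat{m_L}(k)|\leq CL^{-1/2}$. Thus $\sup_k|\widehat{m_Lh}(k)|\to0$ as $L\to\infty$ for every trigonometric polynomial $h$. This supremum is at most $\|h\|_1$, so the same is true for all $h\in L^1(\T^n)$. Taking $h=[g,b]$ and $L$ large, we obtain the second inequality.
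\end{proof}

The system $E(\psi)$ may have a very large Bessel constant, or none, and then $t_k\phi$ cannot be rotated into $t_k\psi$ for all $k$ at once. However, a given signal has large coefficients for only boundedly many $k$. The next vector field rotates in just those planes.

\begin{lemma}\label{field}
Let $0<\kappa\leq\frac14$, $r>0$, and let $N>2/r^2$ be an integer. Let $q:[0,\infty)\to[0,1]$ be a $C^1$ function that vanishes on $[0,2r]$ and satisfies $|sq'(s)|\leq\kappa$. Let $W$ be a SIS and $\phi,\psi\in W$. Assume that $\{t_k\phi,t_k\psi\}_{k\in\Lambda}$ is a Bessel sequence with constant $2$ whenever $\#\Lambda\leq N$. For $f\in W$ put
$$c_k(f)=(\langle f,t_k\phi\rangle,\langle f,t_k\psi\rangle)\in\C^2,\qquad R_kf=\langle f,t_k\phi\rangle\,t_k\psi-\langle f,t_k\psi\rangle\,t_k\phi,$$
and define
$$X(f)=\sum_{k\in\Z^n}q_k(f)\,R_kf,\qquad q_k(f)=q\Big(\frac{|c_k(f)|}{\|f\|}\Big),\quad q_k(0)=0.$$
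Then, for each $f$, fewer than $N$ of the numbers $q_k(f)$ are nonzero. The map $X:W\to W$ is homogeneous and shift-preserving, and for all $f,g\in W$,
\begin{equation}\label{killing}
\|Xf-Xg\|\leq3\|f-g\|,\qquad|\re\langle Xf-Xg,f-g\rangle|\leq4\kappa\|f-g\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Fix $f\neq0$ and let $\Lambda=\{k:|c_k(f)|\geq r\|f\|\}$. If $\Lambda$ contained $N$ points, the Bessel inequality for them would give $Nr^2\leq2$. So $\#\Lambda<N$, which proves the first assertion and shows that $\|Xf\|\leq2\|f\|$. Homogeneity is clear. The identities $q_k(t_lf)=q_{k-l}(f)$ and $R_kt_l=t_lR_{k-l}$ show that $X$ is shift-preserving.

For $k\notin\Lambda$ we have $|c_k(g)|\leq r\|f\|+\sqrt2\,\|g-f\|$. This is less than $2r\|g\|$ in a neighborhood of $f$ that does not depend on $k$. Near $f$, therefore, $X$ is a finite sum of maps of class $C^1$ in the real sense, and its derivative at $f$ is
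\begin{equation}\label{derivative}
DX(f)h=\sum_{k\in\Lambda}q_k(f)\,R_kh+\sum_{k\in\Lambda}\big(Dq_k(f)h\big)\,R_kf .
\end{equation}
The first sum has norm at most $2\|h\|$. Its inner product with $h$ is purely imaginary, because $R_k^*=-R_k$. For the second sum, the condition on $q'$ gives
$$|Dq_k(f)h|\leq\kappa\Big(\frac{|c_k(h)|}{|c_k(f)|}+\frac{\|h\|}{\|f\|}\Big).$$
So its norm is at most
$$\sqrt2\,\kappa\bigg[\Big(\sum_{k\in\Lambda}|c_k(h)|^2\Big)^{1/2}+\frac{\|h\|}{\|f\|}\Big(\sum_{k\in\Lambda}|c_k(f)|^2\Big)^{1/2}\bigg]\leq4\kappa\|h\|.$$
Hence $\|DX(f)h\|\leq3\|h\|$ and $|\re\langle DX(f)h,h\rangle|\leq4\kappa\|h\|^2$. We obtain \eqref{killing} by integrating along the segment from $g$ to $f$. This is allowed also when the segment passes through $0$, since $X$ is continuous there.
\end{proof}

The flow of this field performs one step of the construction.

\begin{lemma}\label{push}
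Let $V\subseteq W$ be SISs with $\Sigma(V)=\Sigma(W)$. Let $B\subseteq V$ be finite, $f\in W$ and $0<\eta\leq1$. There is an $\eta$-stable, homogeneous, shift-preserving bijection $\Theta:W\to W$ that fixes every point of $B$ and satisfies $\dist(\Theta f,V)\leq\eta$.
\end{lemma}

\begin{proof}
Write $f=v+u_0$, with $v\in V$ and $u_0\in W\cap V^\perp$. If $u_0=0$, take the identity. Otherwise let $E(\phi)$ be a Parseval frame for $S(u_0)\subseteq W\cap V^\perp$.

\emph{Choice of the parameters.} Put $\kappa=\eta/8$ and $\zeta=\eta/200$. Choose a sequence $a$ with finite support $K$ such that $u=\sum_ka_kt_k\phi$ satisfies $\|u-u_0\|\leq\zeta$. Let $y_k=\langle u,t_k\phi\rangle$, so that $y\in\ell^2(\Z^n)$ and $u=\sum_ky_kt_k\phi$. Let $M=\|v\|+2\|u\|+1$, and choose $\rho>0$ with
\begin{equation}\label{tail}
\sum_{k:\,|y_k|\leq2M\rho}|y_k|^2\leq\zeta^2 .
\end{equation}
Since $\int_0^\rho ds/s=\infty$, there are $r>0$ and a function $q$ as in Lemma \ref{field} with $q=1$ on $[\rho,\infty)$. Fix an integer $N>2/r^2$ and let $N'=N+\#K$. Finally, take $\delta>0$ so small that $\delta\leq r\|b\|$ for all nonzero $b\in B$ and, with $\delta'=\delta(1+\|a\|_1)$,
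\begin{equation}\label{small}
\begin{gathered}
\delta N'\leq1,\qquad\delta\|a\|_1^2\leq1,\qquad\delta N'(\|y\|_2+\|a\|_2)^2\leq3\zeta^2,\\
\delta'\leq M\rho,\qquad\sqrt N\,\delta'\leq\zeta .
\end{gathered}
\end{equation}
Let $\psi\in V$ be given by Lemma \ref{imitate} for $\phi$, the set $B\cup\{v\}$ and $\delta$. If a sequence $d$ has at most $N'$ nonzero terms, then
\begin{equation}\label{gram}
\Big\|\sum_kd_kt_k\psi\Big\|^2-\Big\|\sum_kd_kt_k\phi\Big\|^2\leq\delta\|d\|_1^2\leq\delta N'\|d\|_2^2 .
\end{equation}
The system $E(\phi)$ has Bessel constant $1$ and is orthogonal to $E(\psi)$. So the hypothesis of Lemma \ref{field} holds. Let $X$ be the field in that lemma.

\emph{The flow.} Since $X$ is Lipschitz, the equation $g'=X(g)$ defines a group of bijections $\Theta_s$ of $W$, $s\in\R$. If $g$ is a solution, so is $\lambda t_kg$. By uniqueness, each $\Theta_s$ is homogeneous and shift-preserving. By \eqref{killing}, any two solutions satisfy
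$$\Big|\frac{d}{ds}\|g_1-g_2\|^2\Big|\leq8\kappa\|g_1-g_2\|^2 .$$
Hence $\Theta:=\Theta_{\pi/2}$ is $2\pi\kappa$-stable, and $2\pi\kappa\leq\eta$. For nonzero $b\in B$ we have $|c_k(b)|=|\langle b,t_k\psi\rangle|\leq r\|b\|$ for all $k$. Thus $X$ vanishes on $B$, and $\Theta$ fixes $B$.

\emph{An approximate solution.} Let $\tilde u=\sum_ka_kt_k\psi\in V$ and
$$p(s)=v+(\cos s)\,u+(\sin s)\,\tilde u,\qquad0\leq s\leq\pi/2 .$$
By \eqref{small} and \eqref{gram}, $\|\tilde u\|\leq\|u\|+1$, so $\|p(s)\|\leq M$. Fix $s$ and write $q_k=q_k(p(s))$. The choice of $\psi$ gives $|\langle\tilde u,t_k\psi\rangle-y_k|\leq\delta\|a\|_1$ and $|\langle v,t_k\psi\rangle|\leq\delta$. Therefore
$$c_k(p(s))=(y_k\cos s,\ y_k\sin s+z_k),\qquad|z_k|\leq\delta' .$$
If $q_k\neq1$, then $|c_k(p(s))|\leq M\rho$, and so $|y_k|\leq M\rho+\delta'\leq2M\rho$.

Let $d_k=q_ky_k-a_k$. This sequence has at most $N'$ nonzero terms, $\|d\|_2\leq\|y\|_2+\|a\|_2$, and
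$$X(p(s))-p'(s)=\cos s\sum_kd_kt_k\psi-\sin s\sum_kd_kt_k\phi-\sum_kq_kz_kt_k\phi .$$
The two expansions of $u$ show that the second sum equals $\sum_k(q_k-1)y_kt_k\phi$. By \eqref{tail}, its norm is at most $\zeta$. By \eqref{gram} and \eqref{small}, the first sum then has norm at most $2\zeta$. The third has norm at most $\sqrt N\delta'\leq\zeta$. So $\|X(p(s))-p'(s)\|\leq4\zeta$ for all $s$, and Gronwall's inequality yields
$$\|\Theta(p(0))-p(\pi/2)\|\leq\tfrac43\,(e^{3\pi/2}-1)\,\zeta\leq150\,\zeta .$$
Now $p(\pi/2)=v+\tilde u\in V$ and $\|\Theta f-\Theta(p(0))\|\leq e^\eta\zeta\leq3\zeta$. Hence $\dist(\Theta f,V)\leq153\,\zeta\leq\eta$.
\end{proof}

\begin{lemma}\label{absorb}
Let $V\subseteq W$ be SISs with $\Sigma(V)=\Sigma(W)$, and let $\e>0$. There is an $\e$-stable, homogeneous, shift-preserving bijection from $W$ onto $V$.
\end{lemma}

\begin{proof}
Assume $\e\leq1$ and put $\eta_j=2^{-j}\e$. Let $\{v_j\}_{j\geq1}$ be dense in $V$. Let $\{f_j\}_{j\geq1}$ list a countable dense subset of $W$, with each element repeated infinitely often.

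Start with $F_0=\mathrm{id}_W$ and $B_0=\emptyset$. Given $F_{j-1}$ and the finite set $B_{j-1}\subseteq V$, apply Lemma \ref{push} to $B_{j-1}$, $F_{j-1}f_j$ and $\eta_j$. Call the resulting map $\Theta^{(j)}$, and define
$$F_j=\Theta^{(j)}\circ F_{j-1},\qquad B_j=B_{j-1}\cup\{v_j,\ P_VF_jf_j\},$$
where $P_V$ is the orthogonal projection onto $V$. Each $F_j$ is an $\e$-stable, homogeneous, shift-preserving bijection of $W$.

The set $D=\bigcup_jF_j^{-1}(B_j)$ is dense in $W$, because
$$\|f_j-F_j^{-1}(P_VF_jf_j)\|\leq e^\e\dist(F_jf_j,V)\leq e^\e\eta_j .$$
If $F_jg\in B_j$, then $F_lg=F_jg$ for all $l\geq j$. So $\{F_j\}$ converges pointwise on $D$. As the maps have a common Lipschitz constant, they converge pointwise on $W$. The limit $F$ is $\e$-stable, homogeneous and shift-preserving.

Moreover, $F(D)=\bigcup_jB_j$ is a dense subset of $V$. By continuity, $F(W)\subseteq V$. By stability, $F(W)$ is complete, hence closed. Therefore $F(W)=V$.
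\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Clearly iii) implies ii). Proposition \ref{necessary} shows that ii) implies i). For a bijection we apply it also to the inverse.

Assume i) and let $W=U\oplus V$. Then $\Sigma(W)=\Sigma(U)\cup\Sigma(V)=\Sigma(V)$. Lemma \ref{absorb} gives an $\frac\e2$-stable, homogeneous, shift-preserving bijection $F:W\to V$, and its restriction to $U$ proves iii). If $\Sigma(U)=\Sigma(V)$, the lemma also gives such a bijection $G:W\to U$. Then $F\circ G^{-1}$ is the required bijection from $U$ onto $V$.
\end{proof}

\section{A causal sampling operator with one channel}\label{causal}

The operator of Corollary \ref{onechannel} is obtained as a limit, and each sample may depend on the whole signal. In this section $n=1$. We no longer ask the operator to be homogeneous or onto, and we give a formula that uses only the past of the signal.

\begin{theorem}\label{teocausal}
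For every $\e>0$ there is an $\e$-stable sampling operator $A:L^2(\R)\to\ell^2(\Z)$ such that $Af(k)$ depends only on the restriction of $f$ to $(-\infty,k)$.
\end{theorem}

Write $\mathcal E_k(f)=\|f\|_{L^2(-\infty,k)}$. For the proof we need to control the logarithm of this quantity.

\begin{lemma}\label{hardy}
Let $f,g\in L^2(\R)$, and let $m_k$ be the smaller of their norms in $L^2(k-1,k)$. Then
$$\sum_{k:\,m_k>0}m_k^2\,\log^2\frac{\mathcal E_k(f)}{\mathcal E_k(g)}\leq9\,\|f-g\|^2 .$$
\end{lemma}

\begin{proof}
Let $m_k+d_k$ be the larger of the two norms. Put
$$D=\sum_kd_k^2\leq\|f-g\|^2,\qquad W_k=\sum_{l\leq k}m_l^2,\qquad Y_k=\sum_{l\leq k}m_ld_l .$$
Both $\mathcal E_k(f)^2$ and $\mathcal E_k(g)^2$ lie between $W_k$ and $W_k+2Y_k+D$. So, if $m_k>0$,
\begin{equation}\label{logs}
\Big|\log\frac{\mathcal E_k(f)}{\mathcal E_k(g)}\Big|\leq\frac{Y_k}{W_k}+\frac12\log\Big(1+\frac D{W_k}\Big).
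\end{equation}
In the sums below $k$ runs over the indices with $m_k>0$. The intervals $(W_{k-1},W_k]$ are disjoint and have length $m_k^2$. Let $w$ be the function on $(0,\infty)$ that equals $d_k/m_k$ on them and is zero elsewhere, and let $w^*$ be its decreasing rearrangement. Then $\|w\|_2^2\leq D$ and $Y_k=\int_0^{W_k}w$. Hence $Y_k/W_k\leq\frac1s\int_0^sw^*$ for $0<s\leq W_k$. Hardy's inequality gives
$$\sum_km_k^2\Big(\frac{Y_k}{W_k}\Big)^2\leq\int_0^\infty\Big(\frac1s\int_0^sw^*\Big)^2ds\leq4D .$$
Also,
$$\sum_km_k^2\log^2\Big(1+\frac D{W_k}\Big)\leq\int_0^\infty\log^2\Big(1+\frac Ds\Big)ds=\frac{\pi^2}3D\leq4D .$$
The lemma follows from \eqref{logs} and the triangle inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teocausal}]
We first split the signal into countably many sparse sequences, and then we merge them into one.

Fix $0<\kappa<\frac14$ and let $b=e^{\pi/(2\kappa)}$. For $j\in\Z$ and $s\geq0$ define
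$$h_j(s)=\begin{cases}\cos(\kappa\log s-j\pi/2)&\text{if }b^{j-1}<s<b^{j+1},\\0&\text{otherwise.}\end{cases}$$
For $s>0$, $h(s)=\{h_j(s)\}_j$ is a unit vector of $\ell^2(\Z)$ that moves with unit speed as a function of $\kappa\log s$. Thus $\|h(s)-h(s')\|\leq\kappa|\log(s/s')|$.

Let $\{e_i\}_{i\in\N}$ be an orthonormal basis of $L^2(-1,0)$, and put $x_{k,i}=\langle f,t_ke_i\rangle$. For $\nu=(i,j,l)\in\N\times\Z^2$ define
$$Zf(k,\nu)=x_{k,i}\;h_j(|x_{k,i}|)\;h_l(\mathcal E_k(f)).$$
Suppose that, for a fixed $\nu$, this is nonzero at $k_1<\dots<k_N$. Then $Nb^{2(j-1)}\leq\mathcal E_{k_N}(f)^2\leq b^{2(l+1)}$. So $Zf(\cdot,\nu)$ has at most $N_\nu:=b^{2(l-j+2)}$ nonzero terms, whatever $f$ is.

Let $g$ be another signal, with coefficients $y_{k,i}$. Fix $(k,i)$, write $x=x_{k,i}$ and $y=y_{k,i}$, and assume $xy\neq0$. The corresponding blocks of $Zf$ and $Zg$ are $x\xi$ and $y\xi'$, where
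$$\xi=h(|x|)\otimes h(\mathcal E_k(f)),\qquad\xi'=h(|y|)\otimes h(\mathcal E_k(g))$$
are unit vectors. With $\mu=\min(|x|,|y|)$ we have $\mu\,\big|\log|x/y|\big|\leq|x-y|$, so
$$\big|\,\|x\xi-y\xi'\|-|x-y|\,\big|\leq\mu\|\xi-\xi'\|\leq\kappa|x-y|+\kappa\mu\Big|\log\frac{\mathcal E_k(f)}{\mathcal E_k(g)}\Big| .$$
If $xy=0$, the distance between the blocks is exactly $|x-y|$. For fixed $k$, the sum of $\mu^2$ over $i$ is at most $m_k^2$. Taking $\ell^2$ norms in $(k,i)$ and using Lemma \ref{hardy}, we get
\begin{equation}\label{Z}
\big|\,\|Zf-Zg\|-\|f-g\|\,\big|\leq4\kappa\|f-g\| .
\end{equation}

Now choose positive integers $L_\nu$ with $\sum_\nu2N_\nu/L_\nu\leq\kappa$, and disjoint sets $\Lambda_\nu\subseteq\{1,2,4,8,\dots\}$ with $\#\Lambda_\nu=L_\nu$. Let $a_\nu=L_\nu^{-1/2}\one_{\Lambda_\nu}$, which is a unit vector of $\ell^2(\Z)$. A nonzero integer is a difference of two powers of $2$ in at most one way. Therefore
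$$|\langle t_ka_\nu,t_{k'}a_{\nu'}\rangle|\leq(L_\nu L_{\nu'})^{-1/2}\qquad\text{if }(k,\nu)\neq(k',\nu').$$
Let $z$ be finitely supported, with at most $2N_\nu$ nonzero terms $z(k,\nu)$ for each $\nu$. The usual coherence estimate gives
\begin{equation}\label{rip}
\bigg|\,\Big\|\sum_{k,\nu}z(k,\nu)\,t_ka_\nu\Big\|^2-\|z\|^2\bigg|\leq\Big(\sum_{k,\nu}|z(k,\nu)|L_\nu^{-1/2}\Big)^2\leq\kappa\|z\|^2 .
\end{equation}
It follows that the series converges unconditionally, and \eqref{rip} holds, for every square summable $z$ with the same sparsity. Define
$$Af=\sum_{k,\nu}Zf(k,\nu)\,t_ka_\nu .$$
This map is shift-preserving. It is causal because $Zf(k,\nu)$ depends only on the values of $f$ on $(-\infty,k)$ and each $a_\nu$ is supported on the positive integers. By \eqref{Z}, and by \eqref{rip} with $z=Zf-Zg$,
$$(1-4\kappa)\sqrt{1-\kappa}\,\|f-g\|\leq\|Af-Ag\|\leq(1+4\kappa)\sqrt{1+\kappa}\,\|f-g\| .$$
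It remains to take $\kappa$ small.
\end{proof}

\section{A lower bound for sampling operators with fading memory}\label{memory}

The operator of the previous section writes the information from a short piece of the signal into samples that are very far away. In this section we show that this cannot be avoided.

\begin{definition}
A sampling operator $A:L^2(\R^n)\to\ell^2(\Z^n\times I)$ has \emph{fading memory} if for every $\delta>0$ there is $R>0$ such that
$$\sum_{\dist(k,Q)>R}\ \sum_{i\in I}|Af(k,i)|^2\leq\delta^2\|f\|^2$$
for every cube $Q$ and every $f$ supported in $Q$. It has \emph{finite memory} if $Af(k,\cdot)$ depends only on the values of $f$ in a ball of fixed radius about $k$.
\end{definition}

Since $A0=0$, finite memory implies fading memory.

\begin{theorem}\label{teomemory}
Let $\chi=\bigcup_{\gamma\in\Gamma}S_\gamma$ be a union of FSISs. Let $A:L^2(\R^n)\to\ell^2(\Z^n\times I)$ be a Lipschitz sampling operator with fading memory. If $A$ is stable on $\chi$, then
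$$\#I\geq\sup_{\gamma\in\Gamma}\int_{\T^n}\dim_{S_\gamma}(\w)\,d\w .$$
In particular, $\#I\geq\len(S_\gamma)$ whenever $S_\gamma$ has a Riesz basis of translates.
\end{theorem}

\begin{proof}
Let $S=S_\gamma$ and $\mu=\int\dim_S$, and suppose that $\#I<\mu$. Let $C$ be the Lipschitz constant of $A$ and $\alpha$ its lower stability constant on $\chi$. Choose $0<\delta<1$ with $(C+1)\delta<\sqrt\alpha$, and let $R$ correspond to $\delta$.

Write $M_G$ for the multiplication by $\one_G$. For $L\in\N$ let $Q=[0,L)^n$ and $T=P_SM_QP_S$. Computing the trace with a Parseval frame $E(\Phi)$ of $S$, we get from Proposition \ref{facts}
$$\tr T=\sum_{\phi\in\Phi}\sum_{k}\|M_Qt_k\phi\|^2=\mu L^n .$$
Let $w(k)$ be the squared Hilbert--Schmidt norm of $M_{k+[0,1)^n}P_SM_{[0,1)^n}$. The case $L=1$ shows that $\sum_kw(k)=\mu$. Since $P_S$ commutes with integer translations, dominated convergence gives
$$\tr(T-T^2)=\|M_{\R^n\setminus Q}P_SM_Q\|_{HS}^2=\sum_{l\in\Z^n\cap Q}\ \sum_{k\in\Z^n\setminus Q}w(k-l)=o(L^n).$$
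Let $Y\subseteq S$ be the span of the eigenvectors of $T$ with eigenvalue greater than $1-\delta^2$. The remaining eigenvalues satisfy $\lambda\leq\delta^{-2}\lambda(1-\lambda)$, so
$$\dim Y\geq\tr T-\delta^{-2}\tr(T-T^2)=(\mu-o(1))L^n .$$
Also, $\|f-M_Qf\|\leq\delta\|f\|$ for $f\in Y$.

For large $L$, $\dim Y$ exceeds the number of pairs $(k,i)$ with $\dist(k,Q)\leq R$. By the Borsuk--Ulam theorem there is a unit vector $f\in Y$ such that $Af$ and $A(-f)$ agree at all these pairs. On the remaining pairs $A(\pm M_Qf)$ has norm at most $\delta$, so $A(\pm f)$ has norm at most $(C+1)\delta$. Then
$$2\sqrt\alpha\leq\|Af-A(-f)\|\leq2(C+1)\delta,$$
which contradicts the choice of $\delta$.
\end{proof}

The bound is attained by a single space with orthonormal generators supported in the unit cube. We end with an example showing that $S_\gamma$ cannot be replaced by $\overline{S_\gamma+S_\theta}$ in Theorem \ref{teomemory}, even for finite memory.

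\begin{example}
Let $N,r\geq2$, and let $\{\phi_{\gamma,j}:1\leq\gamma\leq N,\ 1\leq j\leq r\}$ be orthonormal functions supported in $[0,1)^n$. Let $S_\gamma=S(\phi_{\gamma,1},\dots,\phi_{\gamma,r})$ and $\chi=\bigcup_\gamma S_\gamma$. By \eqref{bound}, a linear operator that is stable on $\chi$ needs at least $2r$ channels.

Put $x_k^\gamma=(\langle f,t_k\phi_{\gamma,j}\rangle)_{j}\in\C^r$ and
$$Af(k)=\Big(\sum_{\gamma=1}^Nx_k^\gamma,\ \sum_{\gamma=1}^N\gamma\,|x_k^\gamma|\Big)\in\C^{r+1}.$$
This is a Lipschitz sampling operator with finite memory. Let $f\in S_\gamma$ and $g\in S_\theta$ have coefficient vectors $x$ and $y$ at $k$, and let $\Delta=|Af(k)-Ag(k)|$. Then $|x-y|\leq\Delta$. If $\gamma\neq\theta$, we also have
$$|x|\leq\big|\gamma|x|-\theta|y|\big|+\theta|x-y|\leq(N+1)\Delta,$$
and the same bound holds for $|y|$. Squaring and summing in $k$, we see that $A$ is stable on $\chi$.

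No Lipschitz operator with finite memory can use fewer channels. To see this, suppose that one with $m$ channels is stable on $\chi$. Apply it to the signal in $S_\gamma$ whose coefficient vector is a constant $x$ for $k\in[0,L)^n$ and zero elsewhere. Apart from $O(L^{n-1})$ uniformly bounded samples, the output is a constant $a(\gamma,x)\in\C^m$ inside the cube and zero outside. Divide the stability inequalities by $L^n$ and let $L\to\infty$. We find that $a$ is continuous and one-to-one on a union of $N$ orthogonal copies of $\C^r$. By the invariance of domain, $m\geq r$. If $m=r$, the image of the first copy is a neighborhood of $0$, and it contains the images of the small nonzero vectors of the second copy. This is impossible, so $m\geq r+1$.

Thus this union needs at least $2r$ channels for linear operators, exactly $r+1$ for Lipschitz operators with finite memory, and, by Corollary \ref{onechannel}, only one when the memory is not restricted.
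\end{example}

\end{document}
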